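\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Gauss}{\mathcal{N}(0,1)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}

\title{Threshold shapes at the extreme widths\\ for monotone symmetric properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The threshold of a monotone symmetric property of $n$ bits, when located away
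from $0$ and $1$, has a width between the orders $1/\sqrt n$ and $1/\log n$. We
determine the limit laws of such thresholds at both ends of this range. At
widths of order $1/\log n$, the constant factor being left free, they are
exactly the images of the logistic law under nondecreasing Lipschitz maps. At
widths of order $1/\sqrt n$, they are exactly the convolutions of a Gaussian law
with an arbitrary law. The same classification holds for graph properties, with
$\log^2 n$ in place of $\log n$, and for properties of $d$-uniform hypergraphs,
with $(\log n)^{d/(d-1)}$. The main tool is an approximate converse to the sharp
threshold inequality, built from a race between patterns of ones and patterns of
zeros.
\end{abstract}

\noindent\emph{Keywords:} threshold width; limit law; logistic distribution;
graph property; system signature.

\noindent\emph{Mathematics Subject Classification:} 60F05; 60C05, 60K10, 05C80.

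\section{Introduction}

Consider $n$ components which fail independently, each with probability $p$.
Their joint state is a point $x$ of $\{0,1\}^n$, where $1$ means failure. Its
law is
$$\mu_p(x)=p^{|x|}(1-p)^{n-|x|},\qquad |x|=x_1+\dots+x_n .$$
A subset $A$ of $\{0,1\}^n$ is \emph{monotone} if changing a $0$ into a $1$
never leads out of $A$. Suppose also that $A$ is \emph{non trivial}, meaning
neither empty nor full. Then $p\mapsto\mu_p(A)$ increases from $0$ to $1$, so it
is the distribution function of a random variable $T(A)$. For
$0<\eps\le1/2$, the \emph{threshold width} $\tau(A,\eps)$ is the distance
between the quantiles of $T(A)$ of orders $\eps$ and $1-\eps$. We are interested
in the whole curve inside the transition interval.

\begin{defn}
Let $A_n\subset\{0,1\}^n$ be non trivial monotone subsets, where $n$ runs over
an infinite set of integers. Let $b\in(0,1)$ and $a_n\to\infty$. A probability
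measure $\nu$ on $\RR$ is a \emph{shape of $(A_n)$ at location $b$ and scale
$a_n$} if, for some sequence $b_n\to b$, the variable $a_n(T(A_n)-b_n)$
converges in law to $\nu$.
\end{defn}

Thus the scale is the inverse of the width. The possible scales are restricted
by symmetry.

\begin{defn}
Let $G$ be a subgroup of $\Sym_n$. A subset of $\{0,1\}^n$ is
\emph{$G$-invariant} if it is preserved when the coordinates are permuted by
$G$. It is \emph{symmetric} if it is $G$-invariant for some transitive $G$.
\end{defn}

Friedgut and Kalai \cite{FK} proved that a monotone symmetric subset has width
$O(1/\log n)$; see also Talagrand \cite{Tal}. We shall use the version of
Rossignol \cite{RosLS}: there is a sequence $s(n)\sim\log n$ such that, for every
monotone symmetric $A\subset\{0,1\}^n$ and every $p\in(0,1)$,
\begin{equation}\label{eqFK}
\frac{d\mu_p(A)}{dp}\ge 2s(n)\,\mu_p(A)\bigl(1-\mu_p(A)\bigr).
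\end{equation}
In the other direction, a threshold located in $(0,1)$ has a width at least of
order $1/\sqrt n$. Bourgain and Kalai \cite{BK} obtained better upper bounds for
particular groups. For graph properties, after their work and that of Kelman et
al.\ \cite{KKLMS}, the optimal order $1/\log^2n$ was reached in \cite{OAgraph}.
Hypergraphs are treated in \cite{OAhyper}.

Rossignol \cite{Ros} showed that every sufficiently regular width between
$1/\sqrt n$ and $1/\log n$ occurs for a symmetric property, by taking the product
of a majority system and a parallel-series system. Ahlberg and Steif
\cite[Theorem 3(b)]{AS}, in a result obtained with Martinsson, showed that
strictly inside this range every probability measure occurs as a shape. This
freedom disappears at the two ends. They proved that a nondegenerate shape must
be fully supported on an interval at scale $\log n$, and absolutely continuous
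at scale $\sqrt n$ \cite[Proposition 4]{AS}. It is then natural to ask which
shapes the widest and the narrowest symmetric thresholds actually have.

Our main result, Theorem \ref{thmmain}, answers this question at every location
in $(0,1)$. A law with distribution function $F$ is a shape at some scale of
order $\log n$ if and only if
$$\log\frac{F(x)}{1-F(x)}-cx\quad\text{is nondecreasing for some }c>0 .$$
So, apart from the value of its constant, inequality (\ref{eqFK}) is the only
restriction on the widest thresholds. A law is a shape at a scale of order
$\sqrt n$ if and only if it has a Gaussian convolution factor. Theorem
\ref{thmgraphs} gives the same classification for graph and hypergraph
properties, at their own extreme scales. The necessity of these conditions
follows quickly from known results. The new part is their sufficiency. It comes
from Theorem \ref{thmapprox}, which approximately realizes any sufficiently
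steep curve, with an explicit error for finite $n$.

Section \ref{secex} gives examples and introduces the class of laws that will
appear at the wide end. In Section \ref{secrace} we construct a nested family of
invariant subsets whose probabilities are close to logistic. Section
\ref{secmain} assembles these subsets into a property with a prescribed curve,
and proves the main result. Section \ref{secgraphs} deals with graphs,
hypergraphs and general primitive groups.

\section{Examples of threshold shapes and the logistic class}\label{secex}

The two building blocks of \cite{Ros} provide one shape at each end of the
range.

\begin{ex}[$k$-out-of-$n$ system]\label{exk}
If $A=\{|x|\ge k\}$, then $T(A)$ is distributed as the $k$-th smallest of $n$
independent uniform variables on $[0,1]$. When $k/n\to b\in(0,1)$, the central
limit theorem for order statistics says that
$\sqrt{n/(b(1-b))}\,(T(A)-k/n)$ converges in law to $\Gauss$.
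\end{ex}

\begin{ex}[Parallel-series system]\label{extribes}
Take $2^m$ blocks of $m$ components, and let $A$ be the event that some block is
entirely failed. Then $\mu_p(A)=1-(1-p^m)^{2^m}$. At $p=1/2+x/(2m)$ this tends
to $1-\exp(-e^x)$. The scale is of order $\log n$, and the shape is a reflected
Gumbel law.
\end{ex}

Every monotone subset is, in law, a mixture of $k$-out-of-$n$ systems. This is
Samaniego's signature representation \cite{Sam}. Give the components independent
uniform failure times in $[0,1]$. Then $T(A)$ is the time at which the state
enters $A$. Let $K(A)$ be the number of failed components at that time. It
depends only on the order of the failures, so it is independent of the sorted
failure times. Moreover,
$$\PP(K(A)\le k)=\sigma_k(A):=\binom nk^{-1}\#\{x\in A:|x|=k\}.$$
In particular $\sigma_k(A)$ is nondecreasing in $k$.

\begin{lem}\label{lemsign}
Let $A_n\subset\{0,1\}^n$ be non trivial and monotone, and write $T_n=T(A_n)$,
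$K_n=K(A_n)$. Then $\EE(T_n-K_n/n)^2\le1/n$. Suppose that $b_n\to b\in(0,1)$ and
that $a_n(K_n/n-b_n)$ converges in law to $\rho$. Then $a_n(T_n-b_n)$ converges
in law to $\rho$ if $a_n=o(\sqrt n)$, and to $\rho*\Gauss$ if
$a_n=\sqrt{n/(b(1-b))}$.
\end{lem}

\begin{proof}
Given $K_n=k$, the variable $T_n$ has a beta law with mean $k/(n+1)$ and
variance at most $1/(4(n+2))$. This gives the bound, and hence the case
$a_n=o(\sqrt n)$. In the other case, $K_n/n\to b$ in probability. By Example
\ref{exk}, for every real $s$,
$$\EE\bigl[e^{isa_n(T_n-K_n/n)}\mid K_n\bigr]\longrightarrow e^{-s^2/2}
\quad\text{in probability}.$$
Multiply by $e^{isa_n(K_n/n-b_n)}$ and take expectations.
\end{proof}

Write $\logit u=\log(u/(1-u))$, with values $-\infty$ at $0$ and $+\infty$ at
$1$. Its inverse $\ell(z)=1/(1+e^{-z})$ is the distribution function of a
standard \emph{logistic} variable $Z$.

\begin{defn}
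For $L>0$, let $\LL(L)$ be the set of laws of $Q(Z)$, where $Q:\RR\to\RR$ is
nondecreasing and $L$-Lipschitz. The \emph{logistic class} is
$\LL=\bigcup_{L>0}\LL(L)$.
\end{defn}

This class is familiar from isoperimetry on the line; see Bobkov and Houdr\'e
\cite{BH}. We need two elementary facts about it.

\begin{lem}\label{lemL}
\begin{enumerate}
\item A law with distribution function $F$ belongs to $\LL(L)$ if and only if
$x\mapsto\logit F(x)-x/L$ is nondecreasing from $\RR$ to $[-\infty,+\infty]$.
\item If $L_n\to\infty$, every law on $\RR$ is a weak limit of laws
$\rho_n\in\LL(L_n)$.
\end{enumerate}
\end{lem}

\begin{proof}
For the law of $Q(Z)$ we have $\logit F(x)=\sup\{z:Q(z)\le x\}$. If $Q$ is
$L$-Lipschitz and $h\ge0$, then $Q(z)\le x$ implies $Q(z+h/L)\le x+h$. This
proves one implication. Conversely, any law is that of $Q(Z)$ with
$Q(z)=\inf\{x:\logit F(x)\ge z\}$, and $\logit F(Q(z))\ge z$ by right
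continuity. The monotonicity assumption then gives $\logit F(Q(z)+Lh)\ge z+h$,
that is, $Q(z+h)\le Q(z)+Lh$.

For the second assertion, truncate this function $Q$ at the levels $\pm J$ and
average it over $[z,z+1/J]$. The result is nondecreasing and $2J^2$-Lipschitz.
As $J\to\infty$, it tends to $Q(z)$ at every continuity point of $Q$.
\end{proof}

\begin{ex}
The uniform, exponential, Gaussian and Gumbel laws belong to $\LL$. So does the
law of $\max(Z,0)$, which has an atom. The Cauchy law does not, and neither does
the law with density $|x|$ on $[-1,1]$, although both are fully supported on an
interval.
\end{ex}

The shape in Example \ref{extribes} has a doubly exponential right tail, and so
do its nondecreasing Lipschitz images. To reach all of $\LL$, we need a building
block with two exponential tails.

\section{The race between ones and zeros}\label{secrace}

If $E$ and $E'$ are independent standard exponential variables, then
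$\log(E/E')$ is logistic. We shall extract approximations of $E$ and $E'$ from a
single configuration, the first from its ones and the second from its zeros. Two
lemmas prepare the construction.

A \emph{witness} for a monotone subset $B$ is a set $W$ of coordinates whose
indicator $\one_W$ belongs to $B$. We call $B$ \emph{$t$-generated} if every
$x\in B$ equals $1$ on some witness of size at most $t$. The \emph{reflection}
of $B$ is $\widetilde B=\{x:\one-x\in B\}$.

The first lemma reverses, up to a factor $t$, one of the entropy inequalities of
\cite[Section 5]{Ros}. It is a biased form of the coding argument of Paturi,
Pudl\'ak and Zane \cite{PPZ}; see also Traxler \cite{Tra}.

\begin{lem}\label{lemhazard}
Let $B\ne\{0,1\}^n$ be monotone and $t$-generated, and let
$\varphi(p)=-\log(1-\mu_p(B))$. Then $\varphi(p)/\bigl(\log\frac1{1-p}\bigr)^t$
is nonincreasing on $(0,1)$.
\end{lem}

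\begin{proof}
Let $D$ be the complement of $B$. For $x\in D$, let $P(x)$ be the set of
coordinates $i$ such that changing $x_i$ into $1$ leads into $B$. Russo's
formula gives
$$\varphi'(p)=\frac{\EE\bigl[\,|P(x)|\bigm|D\bigr]}{1-p}.$$
Fix an ordering $\pi$ of the coordinates. Call $i$ \emph{forced} in $x$ if $i$
and the earlier coordinates at which $x$ equals $1$ together form a witness.
This depends only on the coordinates before $i$. If $x\in D$, all forced
coordinates of $x$ are $0$. Let $f_\pi(x)$ be their number.

Generate a configuration in the order $\pi$, writing $0$ at each forced
coordinate and an independent Bernoulli($p$) variable at each other one. A given
$x\in D$ is produced with probability $\mu_p(x)(1-p)^{-f_\pi(x)}$. These
probabilities sum to at most $1$, so Jensen's inequality gives
$$\EE[f_\pi(x)\mid D]\,\log\frac1{1-p}\le\varphi(p).$$
If $i\in P(x)$, there is a witness $W\ni i$ of size at most $t$ such that $x=1$
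on $W\setminus\{i\}$. Then $i$ is forced whenever it comes last in $W$. Hence the
average of $f_\pi(x)$ over all orderings is at least $|P(x)|/t$. We obtain
$$\varphi'(p)\le\frac{t\,\varphi(p)}{(1-p)\log\frac1{1-p}},$$
which is the assertion.
\end{proof}

The second lemma says that small patterns of ones and small patterns of zeros
are almost independent. Its middle step is a monotone case of the dual BKR
inequality of Kahn, Saks and Smyth \cite{KSS}, which we prove directly.

\begin{lem}\label{lemindep}
Let $B,C\subset\{0,1\}^n$ be monotone, $t$-generated and invariant under a
transitive group $G$. For every $p$,
$$\bigl|\mu_p(B\cap\widetilde C)-\mu_p(B)\mu_p(\widetilde C)\bigr|\le t^2/n .$$
\end{lem}

\begin{proof}
Harris' inequality gives
$\mu_p(B\cap\widetilde C)\le\mu_p(B)\mu_p(\widetilde C)$. For the other
direction, let $x$ and $y$ be independent with law $\mu_p$, and put
$y^k=(x_1,\dots,x_k,y_{k+1},\dots,y_n)$. Let $E_k$ be the event that there are
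disjoint witnesses $W$ for $B$ and $W'$ for $C$, with $x=1$ on $W$ and $y^k=0$ on
$W'$.

We claim that $\PP(E_{k-1})\le\PP(E_k)$. Condition on all $x_i,y_i$ with
$i\ne k$. Since $k$ lies in at most one of the two witnesses, $E_{k-1}$ becomes
one of the following events: impossible, certain, $\{x_k=1\}$, $\{y_k=0\}$, or
$\{x_k=1\}\cup\{y_k=0\}$. The event $E_k$ is obtained from it by replacing $y_k$
with $x_k$. This leaves the probability unchanged in the first four cases, and
makes it $1$ in the last. The claim follows, and therefore
$\PP(E_0)\le\PP(E_n)\le\mu_p(B\cap\widetilde C)$.

Now permute the coordinates of $y$ by an independent uniform element $g$ of $G$,
which does not change the law of $(x,y)$. If $x\in B$ and $y\in\widetilde C$,
choose corresponding witnesses $W$ and $W'$ of size at most $t$, before choosing
$g$. Then $gW'$ is a witness for $C$ on which the permuted $y$ vanishes. By
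transitivity, it meets $W$ with probability at most $t^2/n$. Thus
$\PP(E_0)\ge\mu_p(B)\mu_p(\widetilde C)-t^2/n$.
\end{proof}

\begin{defn}\label{defrace}
Let $G\subset\Sym_n$ be transitive. Let $(i_1,\dots,i_t)$ be a tuple of distinct
coordinates, whose orbit under $G$ consists of $M$ tuples. Set
$$U(x)=\max_{g\in G}\sum_{j=1}^t2^{t-j}x_{g(i_j)},\qquad V(x)=U(\one-x),\qquad
\varphi_p(u)=-\log\mu_p(U\le u).$$
For $p\in(0,1)$ and $z\in\RR$, the \emph{race with handicap $z$} is
$$R(p,z)=\bigl\{x:\ \varphi_p(U(x))\le e^z\varphi_{1-p}(V(x))\bigr\}.$$
We also put $R(p,-\infty)=\emptyset$ and $R(p,+\infty)=\{0,1\}^n$.
\end{defn}

Note that $\varphi_p(u)$ is finite for all $u\ge0$, since $U$ vanishes at the
zero configuration. For the cyclic group and $t$ consecutive coordinates, $U(x)$
is the largest binary word of length $t$ that can be read around the circle, and
$R(1/2,0)=\{U\ge V\}$. This is a variant of the known voting rule which compares
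the longest run of ones with the longest run of zeros; see for instance
\cite{BHJTY}.

The dependence of the race on $p$ is governed by the increasing function
$$\theta(p)=\log\frac{\log(1-p)}{\log p},\qquad
\theta'(p)=\frac1{p\log\frac1p}+\frac1{(1-p)\log\frac1{1-p}}.$$

\begin{prop}\label{proprace}
In the setting of Definition \ref{defrace}, the following hold.
\begin{enumerate}
\item $R(p,z)$ is monotone and $G$-invariant, and it is nondecreasing in $z$.
\item If $0<p\le p'<1$, then
$R(p,z)\subset R\bigl(p',\,z+t\theta(p')-t\theta(p)\bigr)$.
\item With $\gamma=2M\max(p,1-p)^t+t^2/n$, we have
$|\mu_p(R(p,z))-\ell(z)|\le5\sqrt\gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
We may suppose that $z$ is finite. The functions $U$ and $V$ are $G$-invariant,
$U$ is nondecreasing and $V$ is nonincreasing. Also $\varphi_p(u)$ is
nonnegative and nonincreasing in $u$. This proves the first assertion.

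Each set $\{U>u\}$ is monotone, $G$-invariant and $t$-generated: keep only the
ones in a tuple that achieves the maximum. For $u,v\ge0$, Lemma \ref{lemhazard}
therefore gives
$$\varphi_{p'}(u)\le\Bigl(\frac{\log(1-p')}{\log(1-p)}\Bigr)^t\varphi_p(u),
\qquad
\varphi_{1-p}(v)\le\Bigl(\frac{\log p}{\log p'}\Bigr)^t\varphi_{1-p'}(v).$$
The product of the two factors is $\exp(t\theta(p')-t\theta(p))$, which proves
the second assertion.

For the third, we may suppose that $\gamma\le1$. Under $\mu_p$, put
$X=e^{-\varphi_p(U)}$ and $Y=e^{-\varphi_{1-p}(V)}$. These variables take values
in $(0,1]$. They are obtained by applying to $U$ and to $V$ their own
distribution functions. With $s=e^z$, we have $R(p,z)=\{X\ge Y^s\}$.

If $U=u$, one of the $M$ tuples spells $u$ in binary. So every atom of $U$, and
likewise of $V$, has mass at most $\alpha=M\max(p,1-p)^t$. Consequently
$\mu_p(X>a)$ and $\mu_p(Y>a)$ are within $\alpha$ of $1-a$ for $a\in[0,1]$. The
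event $\{X>a\}$ has the form $\{U>u\}$, and $\{Y>c\}$ is the reflection of such
an event. By Lemma \ref{lemindep},
$$\bigl|\mu_p(X>a,\ Y>c)-(1-a)(1-c)\bigr|\le\gamma\qquad(a,c\in[0,1]).$$
Let $J=\lceil\gamma^{-1/2}\rceil$ and $c_j=j/J$. Then
$$\sum_{j=1}^J\mu_p\bigl(X>c_j^s,\ c_{j-1}<Y\le c_j\bigr)\le\mu_p(X\ge Y^s)\le
\sum_{j=1}^J\mu_p\bigl(X>c_{j-1}^s,\ c_{j-1}<Y\le c_j\bigr).$$
Each of the two sums is within $2J\gamma$ of a Riemann sum for
$\int_0^1(1-y^s)\,dy=\ell(z)$. The integrand is monotone, so these Riemann sums
are within $1/J$ of the integral. Finally, $2J\gamma+1/J\le5\sqrt\gamma$.
\end{proof}

\section{Symmetric threshold shapes from $1/\sqrt n$ to $1/\log n$}
\label{secmain}

A configuration reveals the value of $p$, through $|x|/n$, up to an error of
order $1/\sqrt n$. We may therefore let the handicap of the race depend on
$|x|/n$. The use of $|x|$ as a clock comes from Ahlberg and Steif \cite{AS}. In
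their range of scales, the auxiliary randomness is asymptotically frozen while
the clock crosses the transition interval. At scale $\log n$ it moves as fast as
the clock, and Proposition \ref{proprace} tells us how to compensate for this
motion without losing monotonicity.

\begin{thm}\label{thmapprox}
Let $0<\delta<1/2$, $n\ge2$ and $\eta=\sqrt{(\log n)/n}$. Let $G\subset\Sym_n$
be transitive, and suppose that some tuple of $t\ge1$ distinct coordinates has an
orbit of size $M$. Let $F:(0,1)\to[0,1]$ be such that
\begin{equation}\label{eqsteep}
\logit F-t\theta\quad\text{is nondecreasing.}
\end{equation}
Then there is a non trivial monotone $G$-invariant subset $A$ such that
$$|\sigma_k(A)-F(k/n)|\le C_\delta\Bigl(t\eta+\sqrt{M(1-\delta)^t}\Bigr)
\qquad\text{whenever }\ \delta+\eta\le k/n\le1-\delta-\eta .$$
The constant $C_\delta$ depends only on $\delta$.
\end{thm}

\begin{proof}
Put $R_p=R(p,\logit F(p))$. By (\ref{eqsteep}) and the first two assertions of
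Proposition \ref{proprace}, we have $R_p\subset R_{p'}$ for $p\le p'$. Define
$$A=\bigl\{x:\ 0<|x|<n,\ x\in R_{|x|/n}\bigr\}\cup\{\one\}.$$
This subset is non trivial and $G$-invariant. It is monotone because the sets
$R_p$ are monotone and nested.

Fix $k$ as in the statement, and let $p=k/n$ and $z=\logit F(p)$. Then
$\sigma_k(A)=\sigma_k(R_p)$. If $z$ is infinite, this equals $F(p)$. Suppose that
$z$ is finite. Since $\sigma_j(R_p)$ is nondecreasing in $j$, Hoeffding's
inequality for $|x|$ gives
$$\mu_{p-\eta}(R_p)-n^{-2}\le\sigma_k(R_p)\le\mu_{p+\eta}(R_p)+n^{-2}.$$
Let $\kappa=t\eta\max_{[\delta,1-\delta]}\theta'$. By Proposition
\ref{proprace},
$$R(p-\eta,z-\kappa)\subset R_p\subset R(p+\eta,z+\kappa).$$
Apply the third assertion of that proposition at $p-\eta$ and at $p+\eta$. As
$\ell$ is $1/4$-Lipschitz and $\ell(z)=F(p)$, we get
$$|\sigma_k(A)-F(p)|\le\frac\kappa4+5\sqrt{2M(1-\delta)^t+t^2/n}+n^{-2},$$
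which implies the stated bound.
\end{proof}

\begin{rem}
Theorem \ref{thmapprox} is an approximate converse to (\ref{eqFK}). Take the
cyclic group and $t=\lceil(2/\delta)\log n\rceil$. Suppose that
$F:[\delta,1-\delta]\to(0,1)$ is differentiable and satisfies
$F'\ge C(\log n)F(1-F)$, with $C$ large enough in terms of $\delta$. Extended by
$0$ on the left and $1$ on the right, $F$ satisfies (\ref{eqsteep}). Averaging
over $|x|$, we find a cyclically invariant monotone $A$ with
$$\mu_p(A)=\sum_{k=0}^n\binom nkp^k(1-p)^{n-k}F(k/n)
+O_\delta\bigl((\log n)^{3/2}n^{-1/2}\bigr),$$
uniformly for $p\in[\delta+2\eta,1-\delta-2\eta]$.
\end{rem}

We now pass to the limit. Say that a sequence of transitive groups
$G_n\subset\Sym_n$ \emph{admits patterns of length $t_n$ at $b$} if
$t_n\sqrt{(\log n)/n}\to0$ and if there are tuples of $t_n$ distinct coordinates
whose orbit sizes $M_n$ satisfy
$$M_n(1-\delta)^{t_n}\longrightarrow0\qquad
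\text{for some }0<\delta<\min(b,1-b).$$
This forces $t_n\to\infty$.

\begin{prop}\label{proplimit}
Suppose that $(G_n)$ admits patterns of length $t_n$ at $b\in(0,1)$. Each of the
following laws is a shape of some $G_n$-invariant monotone subsets, at location
$b$ and scale $a_n$:
\begin{enumerate}
\item every law in $\LL(L)$, if $a_n=o(\sqrt n)$ and $a_n\ge L\theta'(b)t_n$ for
large $n$;
\item every law, if $a_n=o(\sqrt n)$ and $a_n/t_n\to\infty$;
\item every law of the form $\rho*\Gauss$, if $a_n=\sqrt{n/(b(1-b))}$.
\end{enumerate}
\end{prop}

\begin{proof}
In the first two cases, call $\rho$ the given law. Let
$L_n=a_n/(t_n\theta'(b))$. In all three cases there are laws $\rho_n\in\LL(L_n)$
converging to $\rho$. In the first case, take $\rho_n=\rho$ for large $n$. In the
other two, $L_n\to\infty$ and Lemma \ref{lemL} applies. Let $H_n$ and $H$ be the
distribution functions of $\rho_n$ and $\rho$, and put
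$$F_n(p)=H_n\Bigl(a_n\,\frac{\theta(p)-\theta(b)}{\theta'(b)}\Bigr).$$
By Lemma \ref{lemL}, $\logit F_n-t_n\theta$ is nondecreasing. Let $A_n$ be given
by Theorem \ref{thmapprox}. The error in that theorem tends to $0$.

Let $x$ be a continuity point of $H$, and $k_n=\lfloor n(b+x/a_n)\rfloor$. Then
$a_n(k_n/n-b)\to x$. Since $a_n\to\infty$, we have $F_n(k_n/n)=H_n(x_n)$ with
$x_n\to x$. Therefore
$$\PP\bigl(a_n(K(A_n)/n-b)\le x\bigr)=\sigma_{k_n}(A_n)\longrightarrow H(x).$$
Lemma \ref{lemsign} concludes the proof.
\end{proof}

Here is the main result. Its second assertion is the theorem of \cite{AS}, which
we include to cover the whole range of scales.

\begin{thm}\label{thmmain}
Let $b\in(0,1)$, and consider the shapes of monotone symmetric subsets at
location $b$.
\begin{enumerate}
\item A law is a shape at some scale of order $\log n$ if and only if it belongs
to $\LL$. More precisely, at the scale $a_n=\log n$ every shape belongs to
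$\LL(1/2)$, and every law in $\LL(L)$ is a shape provided that
$$L<L_b:=\frac1{\theta'(b)}\log\frac1{\max(b,1-b)} .$$
\item If $a_n/\log n\to\infty$ and $a_n=o(\sqrt n)$, every law is a shape at
scale $a_n$.
\item A law is a shape at scale $\sqrt{n/(b(1-b))}$ if and only if it equals
$\rho*\Gauss$ for some probability measure $\rho$.
\end{enumerate}
In each existence statement, the subsets can be taken invariant under cyclic
shifts, and defined for every $n$.
\end{thm}

\begin{rem}
The first assertion classifies the widest thresholds up to a change of scale. We
do not identify the set of shapes at the exact scale $\log n$. At $b=1/2$, the
theorem places it between $\LL(L)$, for any $L<(\log2)^2/4\approx0.12$, and
$\LL(1/2)$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Let $L<L_b$. Choose $0<\delta<\min(b,1-b)$ and $\beta>0$ such that
$\beta\log\frac1{1-\delta}>1$ and $L\theta'(b)\beta<1$. Every tuple has an orbit
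of size $n$ under the cyclic group. So the cyclic groups admit patterns of length
$\lceil\beta\log n\rceil$ at $b$. Proposition \ref{proplimit} gives every law of
$\LL(L)$ at scale $\log n$, and every law of $\LL$ at scale $c\log n$ for a
suitable constant $c$. It also gives the existence statements in the second and
third assertions.

Conversely, let $F$ be the distribution function of a shape at scale $a_n$, and
suppose that $\limsup a_n/\log n<2L$. Put $F_n(x)=\mu_{b_n+x/a_n}(A_n)$. By
(\ref{eqFK}), for fixed $x<x'$ and large $n$,
$$\logit F_n(x')\ge\logit F_n(x)+(x'-x)/L .$$
This inequality passes to $F$ at continuity points, and then at all points by
right continuity. By Lemma \ref{lemL}, the shape belongs to $\LL(L)$. When
$a_n=\log n$, we may let $L$ decrease to $1/2$ in the inequality for $F$.

Finally, let $\nu$ be a shape at scale $a_n=\sqrt{n/(b(1-b))}$. By Lemma
\ref{lemsign}, $a_n(T_n-K_n/n)$ is bounded in $L^2$. Hence $a_n(K_n/n-b_n)$ is
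tight, and converges in law to some $\rho$ along a subsequence. The same lemma
gives $\nu=\rho*\Gauss$.
\end{proof}

In terms of widths, the theorem tells us how $\tau(A_n,\eps)$ can depend on the
level $\eps$.

\begin{cor}
Let $b\in(0,1)$ and $w:(0,1/2]\to[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item There are monotone symmetric subsets $A_n$, with $T(A_n)\to b$ in
probability, and a constant $c>0$ such that
$c\,\tau(A_n,\eps)\log n\to w(\eps)$ for every $\eps$.
\item $w(1/2)=0$, and there is a constant $C$ such that
$0\le w(\eps)-w(\eps')\le C\log(\eps'/\eps)$ whenever $0<\eps\le\eps'\le1/2$.
\end{enumerate}
\end{cor}

\begin{proof}
For such $\eps$ and $\eps'$, the difference $\logit\eps'-\logit\eps$ lies between
$\log(\eps'/\eps)$ and twice this number. So the first statement implies the
second, by integration of (\ref{eqFK}). Conversely, define an odd function $Q$ by
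$Q(\logit(1-\eps))=w(\eps)/2$. It is nondecreasing and Lipschitz, so the law of
$Q(Z)$ is a shape at some scale $c\log n$. Since $Q$ is continuous, all the
quantiles converge.
\end{proof}

\section{How to get the same shapes from larger groups}\label{secgraphs}

Fix $d\ge2$. A \emph{property of $d$-uniform hypergraphs} on $N$ vertices is a
subset of $\{0,1\}^n$, with $n=\binom Nd$, which is invariant under the action of
$\Sym_N$ on the $d$-sets of vertices. These sets are called edges. The case
$d=2$ is that of graph properties.

The next lemma replaces (\ref{eqFK}). It is not new: the bound, and the idea of
restricting to the edges that meet a random set of vertices, are due to
\cite{OAgraph,OAhyper}. We only need $p$ away from $0$ and $1$, and we include
the short proof of that case.

\begin{lem}\label{lemgraphs}
For $d\ge2$ and $0<\delta<1/2$, there is $c>0$ such that, for large $N$, every
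monotone property $A$ of $d$-uniform hypergraphs satisfies
$$\frac{d\mu_p(A)}{dp}\ge c\,(\log N)^{d/(d-1)}\mu_p(A)\bigl(1-\mu_p(A)\bigr)
\qquad(\delta\le p\le1-\delta).$$
\end{lem}

\begin{proof}
For a $\{0,1\}$-valued function $h$, let $\hat h(S)$ be its Fourier coefficients
under $\mu_p$. Let $I_e(h)$ be the probability that the coordinate $e$ is
pivotal, and $I(h)=\sum_eI_e(h)$. Recall that
$\sum_{S\ni e}\hat h(S)^2=p(1-p)I_e(h)$. By hypercontractivity
\cite[Chapter 10]{OD}, there is $C=C(\delta)\ge2$ such that the projection on
degrees at most $k$ has norm at most $C^k$ from $L^{4/3}(\mu_p)$ to
$L^2(\mu_p)$. Applied to the discrete derivatives of $h$, this gives
\begin{equation}\label{eqhyper}
W_k(h):=\sum_{1\le|S|\le k}\hat h(S)^2\le C^{2k}\sum_eI_e(h)^{3/2}.
\end{equation}
Take $k=\lfloor\log N/(24\log C)\rfloor$ and $m=\lfloor\sqrt N\rfloor$, and let
$f$ be the indicator of $A$.

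For a set $Y$ of $m$ vertices, let $E_Y$ be the set of edges meeting $Y$. Fix
the states of the other edges, and let $h$ be the resulting restriction of $f$.
It is invariant under the permutations of $Y$, whose orbits on $E_Y$ have size at
least $m$. So $I_e(h)\le I(h)/m$. As $W_k(h)\le1$, inequality (\ref{eqhyper})
yields
$$W_k(h)\le W_k(h)^{2/3}\le C^{2k}m^{-1/3}I(h).$$
Average over the states of the other edges, and then over a uniform choice of
$Y$:
$$\sum_S\hat f(S)^2\,\PP\bigl(1\le|S\cap E_Y|\le k\bigr)
\le C^{2k}m^{-1/3}\,\frac{dm}N\,I(f).$$
Let $r=(k/d)^{d/(d-1)}$, and suppose that $1\le|S|\le r$. The edges of $S$ span
at least $|S|^{1/d}$ vertices, so one of these has degree at most
$d|S|^{1-1/d}\le k$ in $S$. The probability that $Y$ contains this vertex and no
other spanned vertex is at least $(m/N)(1-drm/N)$, which exceeds $m/(2N)$ for
large $N$. Therefore
$$\sum_{1\le|S|\le r}\hat f(S)^2\le2d\,C^{2k}m^{-1/3}I(f)=O(N^{-1/12})\,I(f).$$
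The sets with $|S|>r$ contribute at most $I(f)/r$. Thus
$\mu_p(A)(1-\mu_p(A))\le2I(f)/r$ for large $N$. By Russo's formula,
$I(f)=d\mu_p(A)/dp$.
\end{proof}

For graphs, the second assertion below was already pointed out in \cite{AS}.

\begin{thm}\label{thmgraphs}
Let $d\ge2$, $b\in(0,1)$ and $w_n=(\log n)^{d/(d-1)}$, where $n=\binom Nd$.
Consider the shapes of monotone properties of $d$-uniform hypergraphs at location
$b$.
\begin{enumerate}
\item A law is a shape at some scale of order $w_n$ if and only if it belongs to
$\LL$.
\item If $a_n/w_n\to\infty$ and $a_n=o(\sqrt n)$, every law is a shape at scale
$a_n$.
\item A law is a shape at scale $\sqrt{n/(b(1-b))}$ if and only if it equals
$\rho*\Gauss$ for some probability measure $\rho$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $0<\delta<\min(b,1-b)$, and choose $\beta$ with $\delta\beta^{d-1}>d!$. List,
in any order, all the edges inside a set of
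$v=\lceil\beta(\log N)^{1/(d-1)}\rceil$ vertices. This tuple has length
$$t_n=\binom vd\sim\frac{\beta^{d-1}}{d!}\,v\log N,$$
which is of order $w_n$. Its orbit has size $M_n\le N^v$, so
$M_n(1-\delta)^{t_n}\le\exp(v\log N-\delta t_n)\to0$. Proposition
\ref{proplimit} gives all the existence statements. Necessity is proved as in
Theorem \ref{thmmain}, with Lemma \ref{lemgraphs} in place of (\ref{eqFK}).
\end{proof}

We end with general primitive groups, that is, transitive groups which preserve
no non trivial partition of the coordinates. If $G$ contains the alternating
group and $n\ge3$, the only non trivial invariant monotone subsets are the
$k$-out-of-$n$ systems. Their nondegenerate shapes are Gaussian, at scales of
order $\sqrt n$. All other primitive groups allow at least the shapes and scales
found above for graphs.

\begin{prop}
Let $G_n\subset\Sym_n$ be primitive groups which do not contain the alternating
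group, and let $b\in(0,1)$. Then $(G_n)$ admits patterns of length of order
$\log^2n$ at $b$. Consequently, the existence statements of Theorem
\ref{thmgraphs} hold for $G_n$-invariant monotone subsets, with $w_n=\log^2n$.
\end{prop}

No necessity is claimed at scale $\log^2n$ here, since many primitive groups
allow wider thresholds.

\begin{proof}
We use a theorem of Mar\'oti \cite{Mar}, which depends on the classification of
finite simple groups. For $n>24$, a primitive group $G$ of degree $n$ either has
order less than $n^{1+\log_2n}$, or is a subgroup of $\Sym_m\wr\Sym_r$ containing
the $r$-th power of the alternating group of degree $m$. In the second case, the
coordinates are the subsets of an $r\times m$ array having $j$ entries in each
row, where $1\le j\le m/2$ and $n=\binom mj^r$. The group acts on them by
permuting the entries of the array. Our hypothesis gives $rj\ge2$. Note also that
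$rm\le m^r\le n$ and $rj\le\log_2n$.

Let $v=\lceil\beta\log n\rceil$, with $\beta$ constant. We claim that, for large
$n$, some tuple of $v^2$ distinct coordinates has an orbit of size
$M\le n^{4v+\log_2n}$. In the first case, any tuple will do. The same is true in
the second case if $m\le4v$, because then $|G|\le m^{mr}r^r\le n^{4v+\log_2n}$.

Suppose that $m>4v$. Take a coordinate $P$, seen as a subset of the array, and
two distinct entries $a,a'$ of $P$. Choose disjoint sets $Y$ and $Y'$ of $v$
entries outside $P$, lying in the rows of $a$ and $a'$ respectively. The $v^2$
coordinates
$$(P\setminus\{a,a'\})\cup\{y,y'\},\qquad y\in Y,\ y'\in Y',$$
are distinct. Their images under an element of $G$ are determined by the images
of the $rj+2v$ entries of $P\cup Y\cup Y'$. So
$M\le(rm)^{rj+2v}\le n^{2v+\log_2n}$, and the claim holds.

It follows that $\log M\le(4/\beta+2/\beta^2)v^2$. Given
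$0<\delta<\min(b,1-b)$, choose $\beta$ so that this is at most $\delta v^2/2$.
Then $M(1-\delta)^{v^2}\to0$, and Proposition \ref{proplimit} applies.
\end{proof}

\end{document}
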